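\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\title{Computational limits of the local effective dimension}
\author{Claude}
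\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A capacity measure can guide the choice of a model only if it can be computed. The local effective dimension of Abbas, Sutter, Figalli and Woerner averages a Fisher determinant over a ball of parameters, and efficient evaluation is among the properties claimed for it. We determine how far this property extends. For $n$ data, radius $n^{-\rho}$ and scores that are H\"older continuous with exponent $\beta\le1$, the normalized measure can be estimated with error $\frac12-\beta\rho+o(1)$ from one Fisher matrix. Any smaller constant error is NP-hard to achieve, already for a single neuron. For leaky ReLU networks with two hidden layers and radius of order $n^{-1/2}$, it is NP-hard to tell values near $0$ from values near $1$. For logistic regression with inputs of norm at most $\Lambda$ and radius $\eps$, the optimal exponent of the running time has order $(\eps\Lambda/\log n)^2$, assuming Gap-ETH.
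\end{abstract}

\section{Introduction}

The number of parameters says little about how a modern learning model generalizes, since many parameters have almost no influence on its predictions. It is natural to count only those that matter at the resolution set by the data. The effective dimension does this through the spectrum of the Fisher information~\cite{BFGM,power}. Abbas, Sutter, Figalli and Woerner~\cite{ASFW} localized it to a ball of radius $\eps>1/\sqrt n$ around the trained parameters and proved a generalization bound in terms of the result. After division by the number $d$ of parameters, it becomes a quantity $\bar d$ that is read as the fraction of active parameters.

One of the advantages listed in~\cite[Table~1]{ASFW} over the VC dimension and the Rademacher complexity is evaluation in polynomial time. The authors regard the Fisher matrix as the main cost and propose Monte Carlo methods for the integral over the ball. In their experiments they replace the integral by the value at the midpoint. How accurate can such a procedure be, and could a better algorithm do more?

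We answer these questions with matching upper and lower bounds, collected in Table~\ref{tab}. The main results are the following.
\begin{itemize}
\item Let $\eps=n^{-\rho+o(1)}$ and let the scores be H\"older continuous with exponent $\beta\le1$. A damped midpoint rule estimates $\bar d$ with error $\frac12-\beta\rho+o(1)$ (Proposition~\ref{prop:est}). Every smaller constant error is NP-hard to achieve, even for one neuron with bounded inputs and weights (Theorem~\ref{thm:main}). For Lipschitz scores, efficient evaluation is therefore possible at the smallest radius that the definition permits and at no larger power of $n$.
\item For leaky ReLU networks with two hidden layers and radius of order $n^{-1/2}$, the architecture and radius used in~\cite{ASFW}, it is NP-hard to decide whether almost no parameter or almost every parameter is active (Theorem~\ref{thm:main}).
\item The generalization bound of~\cite{ASFW} assumes that the logarithm of the Fisher matrix is $\Lambda$-Lipschitz. Under this assumption the threshold for efficient evaluation is $\eps\Lambda\asymp\log n$. For logistic regression with $\eps\Lambda\le\chi\log n$ we give an algorithm with running time $n^{O(\chi^2)}$, and we show that $n^{\Omega(\chi^2)}$ is necessary under Gap-ETH (Theorem~\ref{thm:log}).
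\end{itemize}
In all our examples the Fisher matrix is easy to compute at every point. The difficulty lies entirely in the integral.

\begin{table}[!htb]
\centering
\def\arraystretch{1.2}
\begin{tabular}{l|c|c}
Models & Radius & Best error in polynomial time\\ \hline
Leaky ReLU, two hidden layers & $n^{-1/2+o(1)}$ & at least $\frac12$\\
$\beta$-regular, $0\le\beta\le1$ & $n^{-\rho+o(1)}$ & $\frac12-\beta\rho$\\
$\beta$-regular, $\beta>1$, $d=\Theta(n^\nu)$ & $n^{-\rho+o(1)}$ & $(\frac12-\beta\rho)_++O(\beta\nu)$\\
Logistic regression & $\chi\log n/\Lambda$ & any constant, in time $n^{\Theta(\chi^2)}$\\
Logistic regression & $\omega(\log n)/\Lambda$ & at least $\frac12$
\end{tabular}
\caption{\textbf{Accuracy of efficient estimates of $\bar d$} as $n\to\infty$. Regularity is defined in Definition~\ref{def:reg}. The lower bounds in the first three rows are NP-hardness results. Those in the last two rows assume Gap-ETH. For a quantity in $[0,1]$, error $\frac12$ is achieved without looking at the model.}
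\label{tab}
\end{table}

\section{Preliminaries}

We first review earlier work, and then state the complexity assumptions and the form of the Fisher information used below. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Frobenius norm, and $t_+=\max\{t,0\}$.

\subsection{Related work}

The effective dimension was introduced in~\cite{BFGM}, starting from Rissanen's stochastic complexity~\cite{Ris}, and was related to generalization in~\cite{power,ASFW}. Its evaluation is supported in~\cite{ASFW} by a continuity estimate, which needs full rank and has a dimensional constant, and by a numerical comparison of the midpoint with up to $1000$ random points. Datres, Leonardi, Figalli and Sutter~\cite{DLFS} address the cost by introducing a two-scale variant with a layerwise lower bound, and they test the stability of its Monte Carlo estimates numerically. We know of no earlier lower bound on the cost of evaluating any of these quantities.

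Other determinantal problems are known to be hard, including the selection of a submatrix of largest volume~\cite{CM} and the normalization of exponentiated determinantal point processes~\cite{Ohs}. The gaps in those results are simply exponential in the size of the determinant. A factor $2^{O(d)}$ in the integral changes $\bar d$ by only $O(1/\log n)$, so we need much larger gaps, of size $n^{\Omega(d)}$.

Our reductions are closer to work on maximum feasible subsystems~\cite{AK}, learning halfspaces with a margin~\cite{BS,DKM} and training a single ReLU~\cite{GKMR}. In particular, a nearly tight running time, exponential in the inverse squared margin, was established in~\cite{DKM}. Giving one coordinate to each assignment of a set of variables is a standard device in parameterized inapproximability, see~\cite{Man}, and so is amplification by tuples of tests. To adapt these devices to the effective dimension, we let several inputs share one parameter. The determinant then records whether at least one of them is active.

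The upper bounds rest on Mirsky's inequality~\cite{Mir}, the Remez inequality of Brudnyi and Ganzburg~\cite{BG}, and the perceptron argument for covering linear classes~\cite{Zha}. Combining a Remez inequality with Taylor approximation is an idea used by Yomdin~\cite{Yom}.

\subsection{Complexity assumptions}\label{sec:sat}

A \emph{formula} is a 3-CNF formula on $N\ge2$ variables, each of which occurs in at least one and at most $B$ clauses. It is \emph{far} if every assignment violates at least a fraction $g_0$ of the clauses. By the PCP theorem~\cite{ALMSS} and the degree reduction of~\cite{PY}, there are rational constants $B\ge1$ and $g_0\in(0,1)$ for which it is NP-hard to distinguish satisfiable formulas from far ones.

The gap exponential time hypothesis, or Gap-ETH~\cite{Din,MR}, asserts that for suitable $B$, $g_0$ and $c_0>0$, no randomized algorithm solves this problem in time $O(2^{c_0N})$.\footnote{It is usually stated for formulas with $O(N)$ clauses. The degree reduction has linear size and gives the form above.} We fix $B$ and $g_0$ that serve in both statements. Gap-ETH is used only in Theorem~\ref{thm:log}(ii).

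\subsection{Fisher information}

All our hard instances are binary classifiers, with $p(1|x;\theta)=(1+\ee^{-f(x;\theta)})^{-1}$ for $\theta\in\R^d$. The input distribution is uniform on a given list $x_1,\dots,x_m$, in which repetitions are allowed. The Fisher information is then
\begin{equation}\label{eq:F}
F(\theta)=\frac1m\sum_{i=1}^m\varsigma\big(f(x_i;\theta)\big)\,\nabla_\theta f(x_i;\theta)\nabla_\theta f(x_i;\theta)^\T,
\qquad \varsigma(t)=\frac{\ee^t}{(1+\ee^t)^2}.
\end{equation}
Thus $F=J^\T J$, where the \emph{score matrix} $J$ has rows $(\varsigma(f)/m)^{1/2}\nabla_\theta f^\T$. At a kink of an activation function we use the left derivative. Note that $\varsigma(t)\le\ee^t$ and $|(\log\varsigma)'|\le1$.

\section{Evaluating the effective dimension}

This section recalls the quantity to be computed and shows what can be learned about it from a single Fisher matrix.

\subsection{Local effective dimension}

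Fix $\gamma\in(0,1]$ and put $\kappa=\gamma n/(2\pi\log n)$. Throughout, $n$ is large, so that $\log\kappa=(1+o(1))\log n$. Let $\cB$ be the Euclidean ball of radius $\eps>1/\sqrt n$ around $\theta^\star$, let $\tau$ be the average of $\tr F$ over $\cB$, and set
\[
\bar F(\theta)=\frac d\tau F(\theta),\qquad Z(\theta)=\frac1d\log\det\big(\id_d+\kappa\bar F(\theta)\big).
\]

\begin{definition}[\cite{ASFW}]
The \emph{normalized local effective dimension} is
\[
\bar d=\frac{2}{d\log\kappa}\log\left(\frac1{\vol\cB}\int_\cB\ee^{dZ(\theta)/2}\di\theta\right).
\]
\end{definition}

An instance of the evaluation problem consists of the model, the list of inputs, $\theta^\star$, $\eps$, and $n$ in unary. We repeatedly use the following consequence of the definition. If $Z\ge z$ on a subset of $\cB$ of relative volume at least $\vartheta^d$, then
\begin{equation}\label{eq:basic}
z+2\log\vartheta\;\le\;\bar d\log\kappa\;\le\;\sup_\cB Z .
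\end{equation}
In particular, an exponentially small part of the ball can determine $\bar d$.

\subsection{Estimation from one Fisher matrix}

We measure the smoothness of a model by the Taylor remainder of its scores.

\begin{definition}\label{def:reg}
Let $\beta\ge0$ and $r=\max\{\lceil\beta\rceil-1,0\}$. An instance is \emph{$\beta$-regular with constant $K$} if, after rescaling $F=J^\T J$ so that $\tr F(\theta^\star)=1$, there is a matrix polynomial $P$ of degree at most $r$ such that
\[
K^{-1}\le\tr F(\theta)\le K\quad\text{and}\quad\|J(\theta)-P(\theta)\|_2\le K|\theta-\theta^\star|^\beta\qquad\text{for all }\theta\in\cB .
\]
\end{definition}

The second condition holds when $J$ is of H\"older class $C^{r,\beta-r}$ with bounded norm. The case $\beta=1$ covers Lipschitz scores, and $\beta=0$ permits the jumps that occur in ReLU networks. The first condition and the concavity of the logarithm give $0\le\bar d\le1+o(1)$.

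Our estimator evaluates the determinant at a coarser resolution $\kappa'$, at which the Taylor remainder is invisible, and then adds half of what may have been lost. Put
\[
\kappa'=\frac{\kappa}{1+\kappa\eps^{2\beta}},\qquad
\Delta_n=\frac{\log(1+\kappa\eps^{2\beta})}{\log\kappa},\qquad
\hat d(\theta)=\frac{\log\det\big(\id_d+\kappa' dF(\theta)/\tr F(\theta)\big)}{d\log\kappa}+\frac{\Delta_n}2 .
\]

\begin{proposition}[Accuracy of one evaluation]\label{prop:est}
Consider a $\beta$-regular instance with constant $K$. There is a constant $C_K$, depending only on $K$, such that
\[
|\hat d(\theta)-\bar d|\le\frac{\Delta_n}2+\frac{2r\log(40d)+C_K}{\log\kappa}
\]
for all $\theta$ in a subset of $\cB$ of relative volume at least $9/10$. If $\beta\le1$, then $r=0$ and the bound holds for every $\theta\in\cB$, including the midpoint.
\end{proposition}

The proof is in Appendix~\ref{app}. It applies to any statistical model with a factorization $F=J^\T J$ as in Definition~\ref{def:reg}. For $\eps=n^{-\rho+o(1)}$ we have $\Delta_n\to(1-2\beta\rho)_+$.

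\begin{remark}[Continuity without a rank condition]
Lemma~\ref{lem:cont} in the appendix also shows that two models with $\|\bar F^{1/2}-\bar F'^{1/2}\|\le\eta$ on $\cB$ satisfy $|\bar d-\bar d'|\le2\log(1+\eta\sqrt\kappa)/\log\kappa$. Unlike~\cite[Proposition~2]{ASFW}, this bound has no dimensional constant, allows singular Fisher matrices and vanishes at $\eta=0$.
\end{remark}

\section{Hardness of the local effective dimension}

Proposition~\ref{prop:est} uses almost no information about the model. We now show that an efficient algorithm with access to all of it cannot improve the leading term.

\subsection{Approximation error bound}

Let $\sigma(t)=\max\{t,\alpha t\}$ be the leaky ReLU with a fixed rational slope $\alpha\in[0,1)$.

\begin{theorem}\label{thm:main}
Fix rational numbers $\rho\in[0,\frac12]$ and $\nu>0$. Let $\eps=n^{-\rho+o(1)}$ be a rational radius in $(n^{-1/2},\frac1{10}]$ that is computable in time polynomial in $n$.
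\begin{enumerate}
\item[(i)] Let $\beta\ge0$ be rational with $\Delta:=1-2\beta\rho>0$, and let $0<\delta<\Delta/2$. For the single neuron
\[
f(x;W,b)=\big(\ip Wx+b\big)_+^{1+\beta},
\]
it is NP-hard to distinguish $\bar d\le\delta$ from $\bar d\ge\Delta-\delta$. The instances are $\beta$-regular with a constant that depends only on $\beta$.
\item[(ii)] Let $\rho=\frac12$ and $0<\delta<\frac12$. For fully connected networks with activation $\sigma$ and two hidden layers, it is NP-hard to distinguish $\bar d\le\delta$ from $\bar d\ge1-\delta$.
\end{enumerate}
In both cases the inputs have norm at most $1$, $\cB\subset[-1,1]^d$ and $d=\Theta(n^\nu)$. If $\nu<1$, the list contains exactly $n$ inputs.
\end{theorem}

An estimator whose error is a constant below $\Delta/2$ would separate the two cases in~(i) for small $\delta$. No such estimator runs in polynomial time unless $\mathrm P=\mathrm{NP}$, or $\mathrm{NP}\subset\mathrm{BPP}$ if it is randomized.

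\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first turn a formula into a question about halfspaces and a Euclidean ball. The parameter $k$ is left free for use in Section~\ref{sec:log}.

\begin{lemma}\label{lem:gap}
There is a rational constant $g\in(0,1)$, and for each $\delta>0$ an integer $C_\delta\ge1$, with the following property. Given a formula and $1\le k\le N$, put $S=(N2^{\lceil N/k\rceil})^{C_\delta}$. In time polynomial in $S$ one can construct $G$ lists, called groups, each consisting of $s$ rational vectors in the unit ball of $\R^q$, such that $G,s,q\le S$ and:
\begin{enumerate}
\item[(a)] If the formula is satisfiable, there is $u_0$ with $|u_0|=\sqrt k$ such that every group contains a vector $a$ with $\ip a{u_0}=1$.
\item[(b)] If the formula is far, then for every $u\in\R^q$ at most $\delta G$ groups contain a vector $a$ with $\ip au>(1-g)|u|/\sqrt k$.
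\end{enumerate}
\end{lemma}

\begin{proof}
Split the variables into $k$ nonempty blocks of size at most $\lceil N/k\rceil\le2N/k$. Take one coordinate for each pair consisting of a block and an assignment to that block. A \emph{block test} is the set of all coordinates of one block. A \emph{clause test} is the set of all coordinates whose partial assignment makes some literal of a given clause true. For a test $T$ write $u(T)=\max_{i\in T}u_i$.

There are $M\ge N/3$ clauses, and each block meets at most $2BN/k\le6BM/k$ of them. Hence, for a uniformly random test of either kind,
\begin{equation}\label{eq:second}
\E\max_{i\in T}v_i^2\le\frac{6B|v|^2}{k}\qquad\text{for all }v\in\R^q .
\end{equation}
Fix $\omega\le g_0/(12B)$ with $1/\omega$ a positive integer, and put $g=\omega g_0/4$. Form a list of $kM/\omega$ tests that contains each clause test $k$ times and each block test $(1/\omega-1)M$ times. Clause tests make up a fraction $\omega$ of this list. Let $t=\lceil6B/(\delta g^2)\rceil$. To every $t$-tuple $(T_1,\dots,T_t)$ from the list we associate the group
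\[
\Big\{\tfrac1t(e_{i_1}+\dots+e_{i_t}):\ i_1\in T_1,\dots,i_t\in T_t\Big\},
\]
where the $e_i$ are the standard basis vectors. Repeat vectors so that all groups have the same length. The size bounds follow from $q\le k2^{\lceil N/k\rceil}$, $s\le q^t$, $G=(kM/\omega)^t$ and $M\le BN$.

If the formula is satisfiable, let $u_0$ be the indicator vector of the $k$ coordinates that describe a satisfying assignment. Every test contains one of these coordinates, which proves~(a).

For~(b) we may assume $|u|^2=k$. Select a largest coordinate of $u$ in each block, let $u'$ be the indicator vector of the selected coordinates, and write $|u-u'|=\zeta\sqrt k$. The average of $u(T)$ over block tests is $\ip u{u'}/k=1-\zeta^2/2$. Since $u'$ describes an assignment, the average of $u'(T)$ over clause tests is at most $1-g_0$. By~\eqref{eq:second} applied to $u-u'$, the average of $u(T)$ over clause tests is at most $1-g_0+\sqrt{6B}\zeta$. For a random test from the list we obtain
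\[
\E\,u(T)\le1-\omega g_0-\frac{\zeta^2}4+\omega\sqrt{6B}\,\zeta\le1-\omega g_0+6B\omega^2\le1-2g .
\]
Moreover, $\E\,u(T)^2\le6B$ by~\eqref{eq:second}. The maximum of $\ip au$ over a random group is the mean of $t$ independent copies of $u(T)$. By Chebyshev's inequality it exceeds $1-g$ with probability at most $6B/(tg^2)\le\delta$.
\end{proof}

\paragraph{Layout of the instances.}
Let $A$ be a large integer constant. Let $D$ be the least multiple of $G$ with $D\ge S^{A\nu}$, and let $m$ be the least multiple of $2Ds$ with $m\ge S^A$. Put $n=m$ if $\nu<1$, and $n=S^A$ otherwise. If $A$ is large enough in terms of $\nu$, then
\begin{equation}\label{eq:sizes}
n=\Theta(S^A),\qquad D=\Theta(n^\nu),\qquad D\ge S^3 .
\end{equation}
From here on, asymptotic notation refers to $N\to\infty$ with all constants fixed.

Attach a group $\cG_j$ to each $j\in\{1,\dots,D\}$, using every group equally often. Half of the inputs will be \emph{probes}: for each $j$ and each $a\in\cG_j$ there are $m/(2Ds)$ copies of an input $x_{j,a}$. The other half will be \emph{anchors}, which keep the trace of $F$ bounded below. We write the parameters as
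\[
\theta=\theta^\star+\eps(\xi,u,v),\qquad u\in\R^q,\quad v\in\R^D,\quad|\xi|^2+|u|^2+|v|^2\le1,
\]
where $\xi$ has at most nine coordinates. Hence $d=(1+o(1))D$. Let $\partial_j$ be the derivative in the coordinate of $\theta$ that corresponds to $v_j$, and let $\bar F_{jj}$ be the corresponding diagonal entry. In each of our models, $\partial_jf$ vanishes at all inputs other than the probes $x_{j,a}$.

\begin{lemma}\label{lem:det}
Suppose that $\tr\bar F\le n^{O(1)}$ on $\cB$. Then, uniformly on $\cB$,
\[
Z=\frac1D\sum_{j=1}^D\log(1+\kappa\bar F_{jj})+o(\log n),
\qquad
\bar F_{jj}=\frac{d}{2D\tau}\cdot\frac1s\sum_{a\in\cG_j}\varsigma\big(f(x_{j,a};\theta)\big)\big(\partial_jf(x_{j,a};\theta)\big)^2 .
\]
\end{lemma}

\begin{proof}
The second identity is~\eqref{eq:F}. No input involves two coordinates of $v$, so the $v$-block of $\bar F$ is diagonal. All eigenvalues of $\id_d+\kappa\bar F$ are at least one. By interlacing, its determinant is therefore at least that of its $v$-block, which is $\prod_j(1+\kappa\bar F_{jj})$. By Hadamard's inequality, the determinant is at most the product of all diagonal entries. Each of these has logarithm $O(\log n)$, and only $d-D=o(d)$ of them lie outside the $v$-block.
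\end{proof}

In both parts of the theorem, a probe is switched on and off by an affine function
\[
h_{j,a}=\ip c\xi+\ip au+v_j-h_0 ,
\]
where $c$ is a fixed vector with $|c|\le5$ that depends on the architecture. To choose $h_0$, put
\[
R_0=\sqrt{|c|^2+(1-g)^2/k},\qquad R_1=\sqrt{|c|^2+1/k},\qquad\mu=\frac g{55k}.
\]
Then $R_1-R_0\ge g/(11k)=5\mu$, and we take a rational $h_0\in[R_0+2\mu,R_1-2\mu]$. Call an index $j$ \emph{open} at $\theta$ if $h_{j,a}\ge\mu$ for some $a\in\cG_j$. Call it \emph{closed} if $h_{j,a}\le-\mu$ for all $a\in\cG_j$.

\begin{lemma}\label{lem:gates}
If the formula is satisfiable, all indices are open on a subset of $\cB$ of relative volume $(\mu/12)^d$. If it is far, then at every point of $\cB$ all but at most $\delta D+\mu^{-2}$ indices are closed, where $\delta$ is as in Lemma~\ref{lem:gap}.
\end{lemma}

\begin{proof}
In the first case consider the unit vector $y_0=(c,u_0/k,0)/R_1$. At this point, every $j$ has some $a\in\cG_j$ with $h_{j,a}=R_1-h_0\ge2\mu$. The functions $h_{j,a}$ are $6$-Lipschitz. The image of the unit ball under $y\mapsto y_0+\frac\mu{12}(y-y_0)$ lies in the unit ball and within distance $\mu/6$ of $y_0$. Hence all indices are open on it.

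In the second case, Lemma~\ref{lem:gap}(b) and the Cauchy--Schwarz inequality show that all but at most $\delta D$ indices $j$ satisfy
\[
\ip c\xi+\ip au\le|c||\xi|+\frac{1-g}{\sqrt k}|u|\le R_0\qquad\text{for all }a\in\cG_j .
\]
Such an index is closed unless $v_j>\mu$, and this happens for at most $\mu^{-2}$ indices.
\end{proof}

We can now prove the theorem. Apply Lemma~\ref{lem:gap} with $k=N$ and with $\delta/2$ in place of $\delta$. Then $S$, and with it the size of the instance, is polynomial in $N$. Also $\mu^{-1}=O(S)$, so $\mu^{-2}=o(D)$. In both parts the inputs lie in $\R\times\R^q\times\R^D$. All anchors equal $(1,0,0)$, and the probes are $x_{j,a}=\frac12(0,a,e_j)$. The input weights $W$ are centered at $(\frac12,0,0)$. The vectors $u$ and $v$ perturb their second and third components, and $\xi$ perturbs all other parameters.

\paragraph{The single neuron.}
Take $b^\star=-\eps h_0/2$ and $\ip c\xi=2\xi_b$, where $\xi_b$ perturbs the bias. The preactivation of $x_{j,a}$ is then exactly $\eps h_{j,a}/2$. Since $h_0\le\sqrt5$ and $\eps\le1/10$, the preactivation of an anchor stays in $[\frac15,1]$ on $\cB$. All logits and gradients are bounded, so $\tr F=\Theta(1)$ on $\cB$, with constants depending only on $\beta$.

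The rows of $J$ are $m^{-1/2}\psi(\ip W{x_i}+b)\,(x_i,1)$, where
\[
\psi(t)=(1+\beta)\,t_+^\beta\,\varsigma\big(t_+^{1+\beta}\big)^{1/2}
\]
and $t_+^0$ denotes the indicator of $t>0$. For $\beta>0$ this function is of class $C^{r,\beta-r}$ on bounded intervals. Expanding each row around $\theta^\star$ shows that the instance is $\beta$-regular with a constant depending only on $\beta$. For $\beta=0$ we can take $P=0$.

By Lemma~\ref{lem:det}, $\bar F_{jj}=O(1)$ for every $j$, and $\bar F_{jj}=0$ when $j$ is closed. For a far formula, Lemma~\ref{lem:gates} and~\eqref{eq:basic} therefore give $\bar d\le\delta/2+o(1)$. When $j$ is open, $\bar F_{jj}=\Omega((\eps\mu)^{2\beta}/s)$. For a satisfiable formula we thus obtain
\[
\bar d\log\kappa\ge\log\frac{\kappa(\eps\mu)^{2\beta}}s+2\log\frac\mu{12}-o(\log n)
\ge\Big(1-2\beta\rho-\frac{2\beta+3}A-o(1)\Big)\log n .
\]
Taking $A>(2\beta+3)/\delta$ proves~(i).

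\paragraph{The network.}
Hidden layers of widths one and two suffice. Let
\[
z=\sigma(\ip Wx+b_0),\qquad f=w_3\,\sigma(w_1z+b_1)+w_4\,\sigma(w_2z+b_2)+b_3 ,
\]
with all weights and biases free to vary. The center is given by
\[
b_0=w_1=w_2=w_3=\tfrac12,\qquad w_4=-\tfrac\alpha2,\qquad b_1=-\tfrac14-\tfrac{\eps h_0}4,\qquad b_2=b_3=0 .
\]
For large $n$, the preactivations $\ip Wx+b_0$ and $w_2z+b_2$ are positive for every input and every $\theta\in\cB$. Consequently
\[
\nabla_Wf=\big(w_3w_1\sigma'(w_1z+b_1)+w_4w_2\big)\,x=
\begin{cases}
\big(\frac{1-\alpha}4+O(\eps)\big)\,x&\text{if }w_1z+b_1>0,\\
O(\eps)\,x&\text{otherwise.}
\end{cases}
\]
For an anchor, $w_1z+b_1=\frac14+O(\eps)$. All logits and gradients are again bounded, so $\tr F=\Theta(1)$ on $\cB$. For a probe,
\[
w_1z+b_1=\frac\eps4\big(h_{j,a}+O(\eps)\big),\qquad\text{with}\quad\ip c\xi=2\xi_{w_1}+2\xi_{b_0}+4\xi_{b_1}.
\]
Here $|c|=\sqrt{24}$. Since $\eps=n^{-1/2+o(1)}$, we have $\eps=o(\mu)$ for $A>2$. It follows that $\bar F_{jj}=O(\eps^2)$ for closed indices, $\bar F_{jj}=\Omega(1/s)$ for open indices, and $\bar F_{jj}=O(1)$ always. A closed index contributes $\log(1+O(\kappa\eps^2))=o(\log n)$ to the sum in Lemma~\ref{lem:det}. As above, far formulas give $\bar d\le\delta/2+o(1)$, and satisfiable formulas give $\bar d\ge1-3/A-o(1)$. Taking $A>3/\delta$ proves~(ii). \qed

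\subsection{Remarks on the approximation error bound}

For $\beta\le1$, Theorem~\ref{thm:main} and Proposition~\ref{prop:est} match for every $\nu$, so in both the underparameterized and the overparameterized regime. For $\beta>1$ they differ by $2r\nu$. A single random point is then optimal in the limit $\nu\to0$, with critical radius $n^{-1/(2\beta)}$.

It is observed in~\cite[Section~4.3]{ASFW} that the generalization bound becomes vacuous when $\eps$ decays like a power of $n$, and the scaling $\eps=\Omega(1/\log n)$ is proposed instead. At $\eps\asymp1/\log n$ we have $\rho=0$ and $\Delta=1$. No finite order of smoothness then permits an error below $\frac12$.

The failure of plain Monte Carlo integration needs no complexity assumption. In the construction for~(i), a probe is active only if a linear form of norm at most $\sqrt6$ exceeds $h_0\ge2$. The corresponding cap of the unit ball fits in a ball of radius $1/\sqrt3$. At a uniformly random point, all probes are therefore inactive with probability at least $1-m3^{-d/2}$, and then $F$ has rank one. An average over $2^{d/2}$ independent points returns $o(1)$ with probability $1-o(1)$, even on the instances with $\bar d\ge\Delta-\delta$.

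\section{Logistic regression}\label{sec:log}

The examples above have singular Fisher matrices. In contrast, the generalization bound in~\cite[Theorem~5]{ASFW} is stated for models of full rank with
\begin{equation}\label{eq:loglip}
\|\log F(\theta)-\log F(\theta')\|\le\Lambda|\theta-\theta'| .
\end{equation}
By Weyl's inequality, the logarithm of each eigenvalue is then $\Lambda$-Lipschitz, and so are $\log\tr F$ and $Z$. The plain midpoint rule therefore has error at most $2\eps\Lambda/\log\kappa$, which vanishes if $\eps\Lambda=o(\log n)$. We show that this range cannot be extended to any $\eps\Lambda=\omega(\log n)$, even for a model whose training is a convex problem.

\subsection{Running time bounds}

Let $f(x;\theta)=\ip\theta x$, with $m=n$ inputs that span $\R^d$ and have norm at most $\Lambda$. All numbers in an instance have $O(\log n)$ bits. The bound $|(\log\varsigma)'|\le1$ gives the familiar comparison~\cite{Bach}
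\begin{equation}\label{eq:selfc}
\ee^{-\zeta}F(\theta')\preceq F(\theta)\preceq\ee^{\zeta}F(\theta')\qquad\text{if}\quad\max_i|\ip{x_i}{\theta-\theta'}|\le\zeta .
\end{equation}
Since the logarithm is operator monotone, \eqref{eq:loglip} holds.

\begin{theorem}\label{thm:log}
For every $\delta\in(0,\frac12)$ there are constants $c_1,C_1>0$ such that the following hold for logistic regression.
\begin{enumerate}
\item[(i)] For each fixed $\chi\ge1$, a deterministic algorithm computes $\bar d$ with error at most $\delta$ in time $n^{C_1\chi^2}$, on all sufficiently large instances with $\eps\Lambda\le\chi\log n$.
\item[(ii)] Assume Gap-ETH. For each fixed $\chi\ge C_1$, no randomized algorithm distinguishes $\bar d\le\delta$ from $\bar d\ge1-\delta$ on these instances in time $O(n^{c_1\chi^2})$.
\item[(iii)] On instances with $\eps\Lambda\le n^\delta$, it is NP-hard to distinguish $\bar d\le\delta$ from $\bar d\ge1-\delta$.
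\end{enumerate}
\end{theorem}

The generalization bound of~\cite{ASFW} contains the product $(1+\eps\Lambda)^d\kappa^{d\bar d/2}$. Its first factor amounts to adding $o(1)$ to $\bar d$ as long as $\eps\Lambda=n^{o(1)}$. By~(ii), efficient evaluation already fails when $\eps\Lambda/\log n\to\infty$, however slowly.

\subsection{Proof of Theorem~\ref{thm:log}}

Under~\eqref{eq:loglip}, the average over the ball is close to a maximum.

\begin{lemma}\label{lem:max}
If~\eqref{eq:loglip} holds and $\eps\Lambda\le\lambda$, then
\[
\max_\cB Z-2-2\log(1+\lambda)\le\bar d\log\kappa\le\max_\cB Z .
\]
\end{lemma}

\begin{proof}
Shrink $\cB$ by the factor $1/(1+\lambda)$ towards a maximizer of $Z$. Since $Z$ is $\Lambda$-Lipschitz, $Z\ge\max_\cB Z-2$ on the resulting set. Now apply~\eqref{eq:basic}.
\end{proof}

\paragraph{The algorithm.}
Put $\lambda=\chi\log n$. We first approximate $\tau$. By rotation invariance,
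\[
\tau=\frac1n\sum_{i=1}^n|x_i|^2\,\E\,\varsigma\big(\ip{\theta^\star}{x_i}+\eps|x_i|Y\big),
\]
where $Y$ has density proportional to $(1-y^2)^{(d-1)/2}$ on $[-1,1]$. On an interval of length $1/\lambda$, each integrand varies by a factor of at most $\ee$. Hence $\tau$ can be computed up to a constant factor in polynomial time. This determines $Z$ at any given point up to an additive $O(1)$.

Next we maximize $Z$ over a perceptron net, as in~\cite{Zha}. Let $\zeta=\frac\delta2\log\kappa$ and let $\Pi$ be the projection onto the unit ball. Consider all points that can be reached from $0$ by at most $\lambda^2/\zeta^2$ moves of the form
\[
y'\longmapsto\Pi\big(y'\pm\zeta\eps x_i/\lambda^2\big).
\]
There are at most $(2n+1)^{\lambda^2/\zeta^2}=n^{O(\chi^2/\delta^2)}$ such points. Fix $y$ in the unit ball. If $|\ip{\eps x_i}{y-y'}|>\zeta$ for some $i$, the move with the matching sign decreases $|y-y'|^2$ by more than $2\zeta^2/\lambda^2-\zeta^2/\lambda^2=\zeta^2/\lambda^2$. Since $|y|\le1$, some point $y'$ of the net satisfies $|\ip{\eps x_i}{y-y'}|\le\zeta$ for all $i$. By~\eqref{eq:selfc},
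\[
|Z(\theta^\star+\eps y)-Z(\theta^\star+\eps y')|\le\zeta .
\]
The algorithm outputs the largest value of $Z/\log\kappa$ on the net. By Lemma~\ref{lem:max}, its error is at most $\delta/2+O(\log(2+\lambda)/\log\kappa)$, which is below $\delta$ for large $n$. Polynomial precision suffices, because $Z$ is Lipschitz and $\tr\bar F\le d\ee^{2\lambda}$. This proves~(i).

\paragraph{The lower bounds.}
Let $k\le N$ be a perfect square. Apply Lemma~\ref{lem:gap} with $\delta/2$ in place of $\delta$, and use the layout of Section~\ref{sec:proof} with $\nu=\frac12$ and scalar $\xi$. Put
\[
\ell=\lceil\log n\rceil,\qquad\eps=\frac g{4\ell},\qquad\theta^\star=\big(-\tfrac14,0,0\big),\qquad x_{j,a}=\frac1\eps\Big(1,\frac{\ell\sqrt k}g\,a,e_j\Big).
\]
The anchors are the $q+1$ basis vectors belonging to $\xi$ and $u$, multiplied by $1/\eps$ and repeated as evenly as possible. The inputs span $\R^d$, and $\eps\Lambda\le C_2\sqrt k\log n$ for a constant $C_2$ that depends only on $g$. The logit of a probe is
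\[
f(x_{j,a};\theta)=\frac\ell g\big(\sqrt k\ip au-1\big)+\xi+v_j ,
\]
and $\partial_jf=1/\eps$ there. The anchors belonging to $u$ have logits in $[-1,1]$. Hence $\eps^2\tr F$ lies between a positive constant and $O(k\ell^2)$ on $\cB$. Lemma~\ref{lem:det} applies, and $\bar F_{jj}=O(1)$ for all $j$.

Suppose that the formula is far, and fix a point of $\cB$. By Lemma~\ref{lem:gap}(b), for all but at most $\delta D/2$ indices $j$, every probe $x_{j,a}$ has logit at most $2-\ell$. For these indices, $\varsigma(t)\le\ee^t$ gives $\bar F_{jj}=O(1/n)$. Therefore $\bar d\le\delta/2+o(1)$.

Suppose that the formula is satisfiable. At $(\xi,u,v)=(0,u_0/\sqrt k,0)$, every index has a probe with logit zero, so $\bar F_{jj}=\Omega(1/(sk\ell^2))$ for all $j$. Lemmas~\ref{lem:det} and~\ref{lem:max} yield
\[
\bar d\log\kappa\ge\log\kappa-\log(sk^2)-o(\log n),
\]
and hence $\bar d\ge1-3/A-o(1)$. We fix $A>3/\delta$ large enough for~\eqref{eq:sizes}.

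For~(iii), take $k=\lfloor\sqrt N\rfloor^2$. The instance has size polynomial in $N$, and $\eps\Lambda=O(\sqrt S\log n)\le n^\delta$ for large $N$.

For~(ii), take $k=\lfloor\chi/C_2\rfloor^2$, with $\chi\ge C_2$. Then $\eps\Lambda\le\chi\log n$ and $\chi^2\le4C_2^2k$. For large $N$ we have $\log_2n\le C_3N/k$, where $C_3$ depends only on $\delta$. An algorithm with running time $O(n^{c_1\chi^2})$ would thus separate satisfiable formulas from far ones in time
\[
n^{O(1)}+O\big(n^{c_1\chi^2}\big)\le2^{O(N/k)}+O\big(2^{4c_1C_2^2C_3N}\big).
\]
The constant in the exponent $O(N/k)$ does not depend on $k$. For small $c_1$ and large $\chi$, this contradicts Gap-ETH. \qed

\section{Discussion}

The local effective dimension is defined as an average, but its integrand varies so strongly that it behaves like a maximum. Evaluating it is therefore an optimization problem over the ball. For H\"older and Lipschitz scores, no efficient algorithm has a better worst-case accuracy than a damped midpoint rule, unless NP-hard problems are tractable. This supports the midpoint evaluation of~\cite{ASFW} for models with Lipschitz scores at radius close to $1/\sqrt n$. It also shows that the guarantee extends neither to larger powers of $n$ within that class nor to leaky ReLU networks.

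Our lower bounds concern the worst case. They do not show that the values reported for MNIST and CIFAR10 are inaccurate, and it would be useful to identify properties of trained networks that exclude the hard instances. We also leave open the exact threshold for $\beta>1$ when $d$ is a large power of $n$. Approximating the integral there requires optimizing the determinant of a matrix polynomial in many variables.

\appendix
\section{Proof of Proposition~\ref{prop:est}}\label{app}

For $t>0$ and a matrix $X$ with $d$ columns, let $L_t(X)=\frac1d\log\det(\id_d+td\,X^\T X)$. Comparing eigenvalues gives
\begin{equation}\label{eq:scale}
L_t(X)\le L_{t'}(X)\le L_t(X)+\log(t'/t)\qquad\text{for }t\le t' .
\end{equation}

\begin{lemma}\label{lem:cont}
For matrices $X$ and $X'$ of the same shape,
\[
|L_t(X)-L_t(X')|\le2\log\big(1+\sqrt t\,\|X-X'\|_2\big).
\]
\end{lemma}

\begin{proof}
Let $s_i$ and $s_i'$, for $1\le i\le d$, be the ordered singular values of $\sqrt{td}\,X$ and $\sqrt{td}\,X'$, including zeros. Mirsky's inequality~\cite{Mir} states that $\sum_i(s_i-s_i')^2\le td\|X-X'\|_2^2$. Moreover,
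\[
\sqrt{1+s_i^2}\le\sqrt{1+s_i'^2}+|s_i-s_i'|\le\sqrt{1+s_i'^2}\,\big(1+|s_i-s_i'|\big).
\]
By concavity of the logarithm and the Cauchy--Schwarz inequality,
\[
L_t(X)-L_t(X')\le\frac2d\sum_{i=1}^d\log\big(1+|s_i-s_i'|\big)\le2\log\big(1+\sqrt t\,\|X-X'\|_2\big).
\]
The same holds with $X$ and $X'$ exchanged.
\end{proof}

Rescale so that $\tr F(\theta^\star)=1$, and let $O(1)$ denote quantities bounded in terms of $K$. Put $H(\theta)=L_{\kappa'}(P(\theta))$. Since $\kappa'\eps^{2\beta}\le1$, Lemma~\ref{lem:cont} gives $L_{\kappa'}(J)=H+O(1)$ on $\cB$. Both $\tau$ and $\tr F(\theta)$ lie in $[K^{-1},K]$, and $\log(\kappa/\kappa')=\Delta_n\log\kappa$. Hence~\eqref{eq:scale} yields
\begin{equation}\label{eq:sand}
H-O(1)\le Z\le H+\Delta_n\log\kappa+O(1),\qquad
\hat d\,\log\kappa=H+\frac{\Delta_n}2\log\kappa+O(1).
\end{equation}

We now use the inequality of Brudnyi and Ganzburg~\cite{BG}: for a polynomial $Q$, a convex body $\cB\subset\R^d$ and a measurable set $E\subset\cB$ of positive volume,
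\[
\sup_\cB|Q|\le\Big(\frac{4d\vol\cB}{\vol E}\Big)^{\deg Q}\sup_E|Q| .
\]
The function $Q=\ee^{dH}$ is a polynomial of degree at most $2rd$. Put $H^\ast=\max_\cB H$ and $\eta=2r\log(40d)$. The set $\{H<H^\ast-\eta\}$ then has relative volume at most $1/10$, since otherwise the inequality would give $\sup_\cB Q<\sup_\cB Q$. If $r=0$, then $H$ is constant and this set is empty.

Applying~\eqref{eq:basic} to its complement, and using~\eqref{eq:sand}, we find
\[
H^\ast-\eta-O(1)\le\bar d\log\kappa\le H^\ast+\Delta_n\log\kappa+O(1).
\]
Every $\theta$ in the complement satisfies $H^\ast-\eta\le H(\theta)\le H^\ast$. The second relation in~\eqref{eq:sand} therefore gives
\[
|\hat d(\theta)-\bar d|\log\kappa\le\frac{\Delta_n}2\log\kappa+\eta+O(1),
\]
as claimed. \qed

\end{document}
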